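# Level Density of the Elastic Net Feature Map at Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claussen and Schuster obtained a magnification law for the one-dimensional Elastic Net by treating the neural layer as a continuum. We ask which law holds when the resolution length is comparable to the distance between adjacent weights, and whether learning reaches it. We consider a chain with fixed ends and a smooth positive stimulus density. The resolution length and the tension, which may vanish, are inversely proportional to the number of neurons. The level density then obeys a local law containing an Eisenstein series, whose exponent without tension crosses over from 1/3 to 1. We prove the law, in mean square for the individual spacings, for ground states and for batch learning from any smooth, strictly ordered initial map. It also holds for serial learning from such a map with sufficiently small learning rates.

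A self-organizing feature map assigns more neurons to frequent stimuli than to rare ones, and its magnification law says how many more. For the one-dimensional Kohonen map with a continuous layer, the density of neurons is the power 2/3 of the stimulus density [3]. A discrete layer changes the exponent [4], down to the value 1/3 of an optimal scalar quantizer [5].

For the Elastic Net of Durbin and Willshaw [2], Claussen and Schuster [1] found a law that is local but not a power law. Their calculation replaces a sum over neurons by an integral, which presupposes many neurons within one resolution length $\sigma$. Yet they recommend choosing $\sigma$ about equal to the distance between adjacent weights, or smaller. For their smallest $\sigma$ they measure an exponent 0.29 where their formula gives about 0.04. For large $\sigma$ they observe clustering, so the smoothness of the map cannot be taken for granted either. Here we keep the layer discrete, find the law, and prove that learning attains it.

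## 1 The Elastic Net on a Discrete Chain

Let $P$ be a smooth, strictly positive probability density on $[0,1]$. We consider ordered chains $0=w_0\le w_1\le\dots\le w_N=1$, with the ends fixed as in the simulations of [1]. In units of $\sigma$, the stimulus $v$ becomes $y=v/\sigma$, the weights become $x_r=w_r/\sigma$, and the *gaps* are $h_r=x_{r+1}-x_r$. With $g(y)=e^{-y^2/2}$ put

$$F=\sum_r g(y-x_r),\qquad p_r=\frac{g(y-x_r)}{F},\qquad u=-\ln F,\qquad V=\sum_r (y-x_r)^2p_r .$$

The energy is

$$E=\sigma^2\int_0^1Pu\,dv+\frac\kappa2\sum_{r<N}(w_{r+1}-w_r)^2 .\tag{1}$$

*Serial learning* draws independent stimuli from $P$ and updates the inner weights by

$$\delta w_r=\eta\,\big[(v-w_r)p_r+\kappa(w_{r-1}-2w_r+w_{r+1})\big].\tag{2}$$

By *batch learning* we mean the averaged flow $dw_r/dt=-\partial E/\partial w_r$.

For fixed $v$ and $F$, the map $w\mapsto w+\eta(v-w)g((v-w)/\sigma)/F$ has slope at least $1-\eta/F$ and moves $0$ and $1$ inwards. After a step (2), each gap is therefore at least $(1-\eta/F-2\eta\kappa)h_r$. Since $F\ge e^{-1/(8\sigma^2)}$, small steps preserve the order. By averaging, so does batch learning.

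Throughout, $N\to\infty$ with

$$\sigma=s/N,\qquad \kappa=\gamma\sigma,\qquad s>0\text{ and }\gamma\ge0\text{ fixed}.\tag{3}$$

We write $\mathcal E=E/\sigma^2=\int Pu\,dv+\frac\gamma2\sigma\sum h_r^2$.

## 2 The Magnification Law at Finite Resolution

Let $J=\sigma h$ be the local distance between weights, so that $1/J$ is the magnification factor. The law of [1] can be written as $\sigma^2PJ+\kappa J^2/2=\text{const}$. We shall replace it by

$$\boxed{\ \sigma^2PJ\,\Lambda(J/\sigma)+\frac\kappa2J^2=\text{const},\qquad \Lambda(h)=1+\frac{8\pi^2}{h^2}\sum_{n\ge1}\frac{n}{e^{4\pi^2n/h^2}-1}.\ }\tag{4}$$

The function $\Lambda$ is increasing, because $z/(e^z-1)$ is decreasing. Put $\Pi(h)=h\Lambda(h)$. For a *profile*, meaning a continuous positive function $h$ on $[0,1]$, put

$$\psi=P\,\Pi(h)+\frac\gamma2h^2,\qquad Q(w,h)=\sigma\sum_{r<N}\big(h_r-h(w_r)\big)^2 .$$

Law (4) says that $\psi$ is constant. As $\Pi$ increases from $0$ to $\infty$, exactly one profile $h_*$ has constant $\psi$ and $\int_0^1dv/h_*=s$.

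If $Q(w,h_*)\to0$, then the distribution of the weights converges to $dv/(sh_*)$. Moreover all but $o(N)$ of the individual gaps obey (4), so no positive fraction of the neurons can cluster.

**Theorem.** *Let $P$ be smooth and positive, and assume (3). In (b) and (c), let learning start from $w_r=\bar w(r/N)$, where $\bar w$ is a fixed smooth bijection of $[0,1]$ with $\bar w'>0$.*

*(a) The ordered chains that minimize $E$ satisfy $Q(w,h_*)\to0$.*

*(b) Batch learning satisfies $Q(w(t_N),h_*)\to0$ whenever $t_N/N^3\to\infty$. For each fixed $\tau\ge0$ it satisfies $Q(w(\tau/\sigma^3),h(\tau,\cdot))\to0$, where*

$$\partial_\tau\frac1h+\partial_v\frac{\psi_v}{h}=0,\qquad \psi_v=0\text{ at }v=0,1,\qquad h(0,\bar w(\xi))=\frac{\bar w'(\xi)}s.\tag{5}$$

*(c) There are $\varepsilon_N>0$ with the following property. If the deterministic learning rates $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2\le\varepsilon_N$, then the serial iterates $w^{(k)}$ satisfy $\limsup_kQ(w^{(k)},h_*)\to0$ in probability as $N\to\infty$.*

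The closest dynamical result is that of Caglioti, Golse and Iacobelli [6]. They treat the hard quantizer $\sigma=\kappa=0$, where only neighbours interact, for $P$ close to a constant. Hydrodynamic limits are also known for pair interactions that are convex in the distance [7, 8]. The energy (1) couples all neurons and is in general not convex.

Equidistant points are known to be extremal for Gaussian pair energies [9], for quadrature with variation diminishing kernels [10, 11], and for Gaussian polarization with sufficiently many points [12]. Lemmas 1 and 2 adapt the arguments of [9–11]. The new static ingredient is Proposition 3, a stability estimate for (1) that is uniform in the length of the chain. Leblé [13] proved an estimate of this kind for the logarithmic pair potential. Proposition 3 takes the place of convexity in the relative energy method [14].

## 3 Rigidity of the Equidistant Chain

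Let $F_h$ be the function $F$ of the lattice $h\mathbb Z$. With $q=e^{-2\pi^2/h^2}$ and $z=e^{2\pi iy/h}$, Poisson summation and Jacobi's triple product give

$$F_h(y)=\frac{\sqrt{2\pi}}h\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}z)(1+q^{2n-1}/z).$$

The mean of $u$ over a period is therefore

$$f(h)=\ln\frac h{\sqrt{2\pi}}-\sum_{n\ge1}\ln(1-q^{2n}),$$

and $hf'=\Lambda$. Differentiating $f(h)=-\int_0^1\ln\sum_ke^{-h^2(\theta-k)^2/2}d\theta$ shows that $hf'$ is also the mean of $V$. Thus, over one gap of the lattice,

$$\int u\,dy=hf,\qquad\int V\,dy=\Pi,\qquad\text{with}\quad (hf)'=f+\Lambda,\quad (hf)''=\Pi'/h>0.\tag{6}$$

In this section we consider periodic ordered chains, $x_{r+n}=x_r+L$. Integrals over $y$ and sums over gaps extend over one period. We use Sturm's theorem for the heat equation [15, 16]:

**(S)** If a nonzero signed measure $\nu$ on a circle has $k$ cyclic sign changes, then $g*\nu$ has at most $k$ zeros, counted with multiplicity.

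Note that $k$ is always even.

**Lemma 1.** *For every convex $\Phi\in C^1(0,\infty)$, we have $\int\Phi(F)\ge\int\Phi(F_{L/n})$.*

*Proof.* By approximation we may take $\Phi$ strictly convex. Minimize $\int\Phi(g*\mu)$ over the compact set of positive measures on $\mathbb R/L\mathbb Z$ with mass $n$ and at most $n$ atoms. Let a minimizer have the distinct atoms $y_1,\dots,y_m$, in cyclic order, and put $F=g*\mu$ and $H=g*\Phi'(F)$. Varying masses and positions gives $H(y_i)=\lambda$ and $H'(y_i)=0$, with a common $\lambda$.

Write $\lambda=g*\Phi'(a)$ with a constant $a$ in the range of $F$. By (S), applied to $\mu$ minus a constant, $F-a$ has at most $2m$ sign changes. So has $\Phi'(F)-\Phi'(a)$. By (S) again, the zeros $y_i$ of $H-\lambda$ are exactly double and there are no others. Suppose $H\ge\lambda$; otherwise reverse the signs in the next paragraph.

Let $b$ be the smallest gap between the atoms, and let $Z=H-H(\cdot-b)$. At the right end of each gap of length $b$, $Z$ has a double zero. For a longer gap, $Z(y_i+b)>0>Z(y_{i+1})$, which gives one zero. From $y_{i+1}$ to the point $y_{i'}+b$ in the next longer gap, $Z$ goes from negative to positive. It has an odd number of zeros there, hence one more than the double zeros already counted. Altogether $Z$ has at least $2m$ zeros.

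The measure $\nu=\mu-\mu(\cdot-b)$ has at most $2m-1$ atoms, hence at most $2m-2$ sign changes. The function $\Phi'(F)-\Phi'(F(\cdot-b))$ has the sign of $g*\nu$. If $\nu\ne0$, two applications of (S) leave $Z$ at most $2m-2$ zeros. So $\nu=0$, and $\mu$ consists of $m$ equal, equidistant atoms.

If $m<n$, we may move a small mass to any new point, so $H\ge\lambda$. By convexity $\mu$ then minimizes among all positive measures of mass $n$. But the uniform measure is strictly better, by Jensen's inequality. Hence $m=n$. ∎

The next lemma keeps the remainder in the interpolation argument of Cohn and Kumar [9]. Write $\operatorname{sinc}x=(\sin x)/x$.

**Lemma 2.** *With $h=L/n$ and a positive nondecreasing function $c(h)$,*

$$\int F^2-\int F_h^2\ \ge\ c(h)\sum_re^{-h_r^2/4}\operatorname{sinc}^2(\pi h_r/h).$$

*Proof.* With $\xi_r=x_r/h$ and $a=h^2/4$,

$$\int F^2=\sqrt\pi\sum_{r=1}^n\sum_{l\in\mathbb Z}e^{-a(\xi_r-\xi_l)^2}.$$

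Let $m$ be an even multiple of $n$. Put $\zeta(\xi)=(m/\pi)^2\sin^2(\pi\xi/m)$ and $\zeta_k=\zeta(k)$ for $1\le k<m$. Let $A(\zeta)$ be the Hermite interpolation polynomial of $e^{-a\zeta}$ at these $m-1$ nodes. The Hermite–Genocchi formula gives

$$e^{-a\zeta}-A(\zeta)=\prod_k\Big(1-\frac\zeta{\zeta_k}\Big)\ \mathbb E\big[e^{-(a-T)\zeta};\,T\le a\big],\tag{7}$$

where $T$ is a sum of independent exponential variables with rates $\zeta_k$. Comparing zeros shows that the product equals $\sin^2(\pi\xi)/(m^2\sin^2(\pi\xi/m))$.

Since $\zeta_k\ge(2/\pi)^2\min(k,m-k)^2$, the variable $T$ is stochastically dominated by a convergent series $T_\infty$ of independent exponential variables that does not depend on $m$. Both a distant tail of this series and the finitely many remaining terms are small with positive probability, so $\Pr(T_\infty\le a)>0$. Thus (7) vanishes at $\xi=1,\dots,m-1$ and is everywhere at least

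$$\Pr(T_\infty\le a)\,e^{-a\xi^2}\operatorname{sinc}^2(\pi\xi).$$

Arrange the nodes in decreasing order $\zeta_{(1)}\ge\zeta_{(2)}\ge\cdots$. Newton's formula writes $A$ as a positive combination of the products $\prod_{i\le k}(\zeta_{(i)}-\zeta)$. With $z=e^{2\pi i\xi/m}$, each nonempty product is a positive multiple of $z^{-k}B_l(z)B_{l'}(z)$. Here $l,l'<m$ are odd, and $B_l$ is the monic polynomial whose roots are the $l$ consecutive $m$-th roots of unity centred at $-1$. By the $q$-binomial theorem, the coefficients of $B_l$ are

$$\prod_{i=1}^j\frac{\sin(\pi(l+1-i)/m)}{\sin(\pi i/m)}>0,\qquad 0\le j\le l.$$

So $A(\zeta(\xi))$ is a trigonometric polynomial of degree less than $m$ with nonnegative Fourier coefficients. Consequently $\sum_{r,l=1}^mA(\zeta(\xi_r-\xi_l))$ is smallest for $\xi_r=r$.

Now sum (7) over all pairs and subtract the same sum for $\xi_r=r$. The diagonal terms cancel, and of the other remainders we keep those with $l=r+1$ modulo $m$. Multiply by $n/m$ and let $m\to\infty$. The sums converge by domination, since $\zeta\ge4\xi^2/\pi^2$ for $|\xi|\le m/2$. ∎

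**Proposition 3.** *Given $0<h_-\le h_+$, there is $c>0$ such that, for every periodic chain with $L\ge1$ and every $h\in[h_-,h_+]$,*

$$X_h:=\int u\,dy-L\,(f+\Lambda)(h)+n\,\Pi(h)\ \ge\ c\sum_r(h_r-h)^2.\tag{8}$$

*Proof.* Call a chain $K$-regular if all its gaps are at most $K$ and every half-open unit interval contains at most $K$ neurons.

*Regular chains.* We first prove (8) for these, with $c$ depending also on $K$. The mean gap $\bar h=L/n$ lies in $[1/K,K]$. By (6), $X_h\ge X_{\bar h}+cn(\bar h-h)^2$. Also $\sum(h_r-h)^2=\sum(h_r-\bar h)^2+n(\bar h-h)^2$. So we may take $h=\bar h$.

Both $F$ and $F_h$ are bounded by some $B=B(K)$. With $\beta=1/(4B^2)$, the function

$$\Phi(z)=-\ln z-\beta z^2-\beta(\min F_h-z)_+^2$$

is convex on $(0,B]$. Continue it linearly beyond $B$. Lemmas 1 and 2 give

$$X_h\ge c\sum_r\operatorname{dist}(h_r,h\mathbb N)^2+\beta\int(\min F_h-F)_+^2,\qquad\mathbb N=\{1,2,\dots\}.\tag{9}$$

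The first sum controls the terms of (8) with $h_r\le3h/2$. We claim that there is $k=k(K)$ such that every longer gap satisfies

$$\sum_{|l-r|\le k}\operatorname{dist}(h_l,h\mathbb N)^2+\int_{x_r}^{x_{r+1}}(\min F_h-F)_+^2\ge\frac1k .$$

Otherwise translate $x_r$ to $0$ and pass to a limit as $k\to\infty$. The limiting chain is a proper subset of a lattice $h\mathbb Z$, without repetitions, and $F\ge\min F_h$ on a gap of length at least $2h$. This is impossible, because $F<F_h$ everywhere. The claim and (9) bound the number of longer gaps by $CX_h$. Each contributes a bounded amount to the sum in (8).

*General chains.* Fix $L$ and $h$, and minimize $X_h-\epsilon\sum(h_r-h)^2$ over all $n\ge1$ and all chains of period $L$. For small $\epsilon$ a minimizer exists, because $\int u\ge Lf(L/n)\ge-L\ln(\sqrt{2\pi}\,n/L)$ and $\sum(h_r-h)^2\le L^2+nh^2$. Let $D$ be its largest gap and $n_1$ the largest number of its neurons in a half-open unit interval. The following constants depend only on $h_\pm$.

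Insert a neuron in the middle of the largest gap, in each period. Within distance $D/8$ of it, the new Gaussian is at least $e^{-D^2/128}$, while the old $F$ is at most $4n_1e^{-9D^2/128}$. Minimality gives

$$\frac D4\Big(\frac{D^2}{16}-\ln4n_1\Big)\le C(1+D^2),\qquad\text{so}\qquad D\le C(1+\sqrt{\ln n_1}).$$

If $n_1\ge3$, let $I$ be a fullest unit interval. Each of its $n_1-2$ inner neurons satisfies

$$g(y-x_r)\le\sqrt e\,\big[g(y-x_{r-1})+g(y-x_{r+1})\big]\quad\text{for all }y.$$

Deleting this neuron in each period therefore raises $\int u$ by at most $C\int_{\mathbb R}p_r$. Since $F\ge e^{-D^2/8}$,

$$\sum_{x_r\in I}\int_{\mathbb R}p_r\le\int_{\mathbb R}\min\big(1,\ n_1e^{D^2/8-\operatorname{dist}(y,I)^2/2}\big)dy\le C(1+\sqrt{\ln n_1}).$$

Minimality, applied to the cheapest deletion, gives

$$\Pi(h)-C\epsilon\le\frac{C(1+\sqrt{\ln n_1})}{n_1-2}.$$

For small $\epsilon$ this bounds $n_1$, and hence $D$. So the minimizer is $K$-regular with $K$ independent of $\epsilon$ and $L$. If $\epsilon$ is also below the constant for $K$-regular chains, the minimum is nonnegative. ∎

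## 4 Asymptotic Density of Chains with Low Energy

We return to the finite chain. Fix a profile $h$ with values in $[h_-,h_+]$. From now on $f,\Lambda,\Pi$ and their derivatives are evaluated at $h(v)$, and unmarked integrals are over $v\in[0,1]$. For continuous $\omega$ put

$$\ell[\omega]=\int\frac\omega h-\sigma\sum_{r<N}\omega(w_r),$$

$$R_u[\omega]=\int\omega(u-f)-\ell[\omega\Pi],\qquad R_V[\omega]=\int\omega(V-\Lambda)-\ell[\omega h^2\Lambda'].$$

Thus $\ell$ measures the deviation of the level density from the profile, and $R_u,R_V$ are the errors left after linearizing in that deviation. The *relative energy* is

$$Y=\mathcal E(w)-\mathcal F[h]-\ell[\psi],\qquad\mathcal F[h]=\int\Big(Pf+\frac\gamma2h\Big).$$

**Lemma 4.** *Along any sequence of ordered chains with $\mathcal E$ bounded above,*

$$Q(w,h)\le CY+o(1),\qquad |R_u[\omega]|+|R_V[\omega]|\le C\|\omega\|_\infty Y+o(1).$$

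*The constant $C$ depends only on $P$ and $h_\pm$.*

*Proof.* Put $G=\sum_re^{-(y-x_r)^2/4}$. Then $\int G$ is bounded and $u\ge-G$. Jensen's inequality gives $e^{V/4}\le G/F$. Hence

$$|u|\le(u+G)+G,\qquad 0\le V\le4(u+G),\tag{10}$$

and $\int(|u|+V)$ is bounded.

Let $D$ be the largest gap. Over this gap, $\int u\,dy\ge D^3/24-D\ln(N+1)$, so $D=O(N^{1/3})$. Consequently $\sigma\sum\omega(w_r)h_r\to\int\omega$. This yields $|\ell[\omega]|=O(\sqrt Q)+o(1)$ and, on expanding the square,

$$\sigma\sum\omega(w_r)h_r^2=\int\omega h+\ell[\omega h^2]+\sigma\sum\omega(w_r)(h_r-h(w_r))^2+o(1).\tag{11}$$

In particular $Y=X+\frac\gamma2Q+o(1)$, where

$$X=R_u[P]=\int P(u-f-\Lambda)+\sigma\sum_{r<N}(P\Pi)(w_r).$$

It suffices to prove both bounds with $X$ in place of $Y$.

*First bound.* Partition $[0,1]$ into $m$ equal intervals. For each interval $I$, take its neurons, add one at its left end, and continue periodically. Call the resulting function $F^{\rm per}$. If $\delta$ is the distance to the ends of $I$ in units of $\sigma$, then on $I$

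$$F\le F^{\rm per}+(N+1)g(\delta),\qquad F^{\rm per}\ge\max\big(g(\delta),e^{-D^2/8}\big).$$

So $\ln(F/F^{\rm per})$ is at most $\ln(N+2)$, and has an exponentially small upper bound where $\delta>\sqrt N$. Therefore $\int_Iu\ge\int_Iu^{\rm per}-o(1)$.

Apply Proposition 3 with a value of $h$ on $I$, multiply by $\sigma$ and by a value of $P$ on $I$, and sum over $I$. The gaps that cross a cut contribute $O(m\sigma N^{2/3})=o(1)$ to $Q$. Since $\int|u|$ is bounded, freezing $P$ and $h$ causes an error that tends to zero as $m\to\infty$, uniformly in $N$. Letting $N\to\infty$ and then $m\to\infty$ gives $Q\le CX+o(1)$.

*Second bound.* Consider first periodic chains with all gaps in $[h_-/2,2h_+]$. There $F$ is bounded below, and $|x_l-x_r|$ is comparable to $|l-r|$. The integrals of $u$ and $V$ over gap $r$ depend on $h_i$ only through neurons $l$ with $|l-r|\ge|i-r|$. By Gaussian decay, their second derivatives in $h_i,h_j$ are $O(e^{-|i-r|-|j-r|})$. At a lattice, the first derivatives of the integrals over a period follow from (6) and cyclic symmetry. For a constant $h\in[h_-,h_+]$, Taylor's formula thus gives, uniformly in the period,

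$$\begin{aligned}\int u\,dy&=\sum_r\big[(f+\Lambda)h_r-\Pi\big]+O\Big(\sum_r(h_r-h)^2\Big),\\ \int V\,dy&=\sum_r\big[\Pi'h_r-h^2\Lambda'\big]+O\Big(\sum_r(h_r-h)^2\Big).\end{aligned}\tag{12}$$

In the finite chain, call gap $r$ *bad* if $h_r\notin[h_-/2,2h_+]$ or if $r$ is a multiple of $\lfloor\sqrt N\rfloor$. Let $N_b$ be the number of bad gaps and $\Omega\subset[0,1]$ their union. Then

$$\sigma\sum_{\rm bad}(1+h_r)\le CQ+o(1).\tag{13}$$

The bad gaps divide the neurons into $N_b+1$ runs. Within a run the neurons are at least $h_-/2$ apart. The terms of $G$ belonging to one run therefore have $y$-integral at most $C$ outside the span of that run. In particular

$$\int_\Omega G\le C\sigma(N_b+1)\le CQ+o(1).\tag{14}$$

On the span of a run, its own contribution to $F$ is bounded above and below. Adding further neurons $x_l$ changes $u$ and $V$ there by at most $C\sum_le^{-(y-x_l)^2/4}$. So we may replace the surroundings of every run of positive length by its periodic continuation, at a total cost $C\sigma(N_b+1)$ in $L^1(dv)$.

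Each run has length $O(N^{-1/2})$ in $v$, so freezing $\omega$ and $h$ on the runs costs $o(1)$. Apply (12) to each run, and use (13) to extend the resulting sums over the bad gaps. Up to $o(1)$ these sums become $\int\omega f+\ell[\omega\Pi]$ and $\int\omega\Lambda+\ell[\omega h^2\Lambda']$. Hence

$$\Big|R_u[\omega]-\int_\Omega\omega u\Big|+\Big|R_V[\omega]-\int_\Omega\omega V\Big|\le C\|\omega\|_\infty Q+o(1).$$

The case $\omega=P$, together with (14), gives $\int_\Omega P(u+G)\le X+CQ+o(1)$. By (10), (14) and the first bound, $\int_\Omega(|u|+V)\le CX+o(1)$. This proves the second bound. ∎

*Proof of (a).* For a profile with $\int1/h=s$, define a chain by $\int_0^{w_r}dv/h=r\sigma$. Its gaps lie in $[h_-,h_+]$, and near each interior point it converges locally to a lattice. Hence

$$\mathcal E\to\mathcal F[h]\quad\text{and}\quad Y\to0\quad\text{for this chain.}\tag{15}$$

For $h=h_*$ the function $\psi$ is constant, so $\ell[\psi]=0$ for every chain. Lemma 4 then reads

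$$Q(w,h_*)\le C\big(\mathcal E(w)-\mathcal F[h_*]\big)+o(1).\tag{16}$$

By (15), minimizers satisfy $\mathcal E\le\mathcal F[h_*]+o(1)$. ∎

## 5 Convergence of the Learning Process

In terms of $\psi$, equation (5) reads

$$\psi_\tau=h(P\Pi'+\gamma h)\,\psi_{vv}+P'\Pi\,\psi_v-\psi_v^2.\tag{17}$$

By the maximum principle, $\psi$ stays between its initial extrema. So $h$ stays in a fixed interval $[h_-,h_+]$ with $h_->0$. Equation (5) is thus a uniformly parabolic scalar equation for $1/h$, in divergence form, with smooth coefficients and a no-flux boundary condition. For smooth initial data such a problem has a global solution that is smooth for $\tau>0$ and parabolically $\alpha$-Hölder up to $\tau=0$, for some $\alpha\in(0,1)$. The initial data need not satisfy the boundary condition [17, 18].

The local derivative estimates [18], rescaled to cylinders of radius comparable to $\sqrt\tau$, give $|\psi_v|\le C\tau^{(\alpha-1)/2}$ and $|\psi_{vv}|\le C\tau^{\alpha/2-1}$ for $\tau\le1$. Hence

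$$\chi(\tau)=1+\|\psi_v\|_\infty^2+\|\psi_{vv}\|_\infty$$

is integrable on bounded time intervals.

*Proof of (b).* Let a dot denote the derivative in $\tau=\sigma^3t$, so that $\sigma\dot w_r=-\partial\mathcal E/\partial w_r$ for $0<r<N$. The energy decreases, so Lemma 4 applies at every time. Let $Y_N(\tau)$ be the energy relative to $h(\tau,\cdot)$. By (15), $Y_N(0)\to0$.

Put $\phi=\psi_v$, which vanishes at both ends for $\tau>0$. In $\dot Y_N$ the terms containing $h_\tau$ cancel, because $Pf'+\gamma/2=\psi/h^2$. Using $(\dot w_r-\phi(w_r))^2\ge0$, we obtain

$$\begin{aligned}\dot Y_N&=-\sigma\sum\dot w_r^2+\sigma\sum\phi(w_r)\dot w_r-\ell[\psi_\tau]\\&\le W+\int\frac{\phi^2}h-\ell[\phi^2+\psi_\tau],\qquad W=\sum_r\phi(w_r)\frac{\partial\mathcal E}{\partial w_r}.\end{aligned}\tag{18}$$

To evaluate $W$, use the identity

$$\sum_r\phi(w_r)\frac{\partial u}{\partial w_r}=-\phi\,\partial_vu+\sum_r\frac{\phi(v)-\phi(w_r)}{v-w_r}(y-x_r)^2p_r .$$

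Since $F\ge e^{-D^2/8}$ and $D=O(N^{1/3})$, the terms with $|y-x_r|>\sqrt N$ are exponentially small. In the other terms the difference quotient is $\phi'(v)+o(1)$. Integration by parts gives, for each fixed $\tau>0$,

$$W=\int(P\phi)'u+\int P\phi'V+\gamma\sigma\sum\phi'(w_r)h_r^2+o(1).\tag{19}$$

Bounding the difference quotients by $\|\phi'\|_\infty$ instead gives $|W|\le C\|\phi\|_{C^1}$. So $\dot Y_N\le C\chi$ for all $N$ and $\tau>0$.

Now insert Lemma 4 and (11) into (19). The terms that do not depend on the chain add up to

$$\int\big[(P\phi)'f+(P\Lambda+\gamma h)\phi'\big]=-\int\frac{\phi\,\psi_v}h,$$

by integration by parts and $(f+\Lambda)'=\Pi'/h$. They cancel the integral in (18). Since $\Pi+h^2\Lambda'=h\Pi'$, the terms linear in $\ell$ add up to

$$\ell\big[P'\Pi\phi+h(P\Pi'+\gamma h)\phi'\big].$$

By (17) they cancel the last term in (18). Only the remainders are left, and therefore

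$$\dot Y_N\le C\chi(\tau)\,Y_N+o(1)\quad\text{for each }\tau>0 .$$

The function $\bar Y=\limsup_NY_N$ is bounded, and it is nonnegative by Lemma 4. Fatou's lemma, with the upper bound $C\chi$, gives $\bar Y(\tau)\le C\int_0^\tau\chi\bar Y$. By Gronwall's inequality, $\bar Y=0$. Hence $Q\to0$ at each fixed $\tau$, which is the second assertion of (b). It also follows that $\ell[\psi]\to0$ and $\mathcal E(w(\tau/\sigma^3))\to\mathcal F[h(\tau)]$.

Along (5), the integral $\int1/h$ is conserved and

$$\frac d{d\tau}\mathcal F[h]=-\int\frac{\psi_v^2}{h}.$$

As $\mathcal F[h]$ is bounded below, $\psi$ tends uniformly to a constant along some sequence of times tending to infinity. Along that sequence $h\to h_*$. So $\mathcal F[h(\tau)]$ decreases to $\mathcal F[h_*]$.

If $t_N/N^3\to\infty$, monotonicity of the energy gives $\limsup\mathcal E(w(t_N))\le\mathcal F[h(\tau)]$ for every $\tau$. Now (16) proves the first assertion. ∎

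*Proof of (c).* Fix $N$. Rule (2) has the form $\delta w=\eta_k(-\nabla E+\xi_k)$, with bounded martingale differences $\xi_k$. For small $\sum\eta_k^2$ it stays in the compact set of ordered chains, where $E$ is smooth.

Let $k_0$ be the first index at which the accumulated learning rate reaches $N^4$. By the inequalities of Doob and Gronwall, $w^{(k_0)}$ tends in probability to the batch state $w(N^4)$ as $\sum\eta_k^2\to0$. Afterwards

$$E(w^{(k+1)})\le E(w^{(k)})+\eta_k\nabla E\cdot\xi_k+C_N\eta_k^2 .$$

The middle terms sum to a martingale with variance at most $C_N\sum\eta_k^2$. So we can choose $\varepsilon_N$ such that, with probability at least $1-1/N$,

$$\sup_{k\ge k_0}\mathcal E(w^{(k)})\le\mathcal E(w(N^4))+1/N .$$

By the proof of (b), the right side is at most $\mathcal F[h_*]+o(1)$. Apply (16). ∎

## 6 Magnification Exponent and Comparison with Simulations

Differentiating (4) gives the local exponent $\rho=-d\ln J/d\ln P$:

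$$\frac1\rho=1+\frac{h\Lambda'(h)}{\Lambda(h)}+\frac{\kappa J}{\sigma^2P\Lambda(h)},\qquad h=\frac J\sigma.\tag{20}$$

For small $h$, the function $\Lambda$ is exponentially close to 1, and (20) becomes the exponent of [1]. Even at $J=2\sigma$, the difference $\Lambda-1$ is only about $10^{-3}$.

For large $h$ we use the transformation law of the Eisenstein series $E_2$, which here reads

$$\Lambda(h)+\Lambda(2\pi/h)=1+\frac{h^2}{12}+\frac{\pi^2}{3h^2}.$$

As $h\to\infty$, the resolution length drops out of (4) and (20), leaving

$$\frac{PJ^3}{12}+\frac\kappa2J^2=\text{const},\qquad \rho=\frac1{3+12\kappa/(PJ)}.$$

So a large ratio $\kappa/\sigma^2$ does not by itself suppress adaptation, as it does in the continuum law. For $\kappa=0$ the exponent tends to 1 as $h\to0$ and to 1/3 as $h\to\infty$.

The table lists the exponents measured in [1] with 100 neurons. Each entry reads *measured / formula (20) / continuum formula*. Both formulas are evaluated at the mean values $P=1$ and $J=0.01$, with no fitted parameter. The comparison is approximate, since the measurements are averages along the chain at learning rate 0.5.

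| $\sigma$ | $\kappa=0.24$ | $\kappa=0.024$ | $\kappa=0.0024$ | $\kappa=0.00024$ |
|---|---|---|---|---|
| 0.0003 | .00 / .00 / .00 | .03 / .03 / .00 | .15 / .17 / .00 | .29 / .30 / .04 |
| 0.001 | .03 / .00 / .00 | .03 / .03 / .00 | .15 / .17 / .04 | .28 / .31 / .29 |
| 0.003 | .04 / .00 / .00 | .03 / .04 / .04 | .23 / .24 / .27 | .49 / .44 / .79 |
| 0.01 | .03 / .04 / .04 | .25 / .29 / .29 | .77 / .81 / .81 | .96 / .98 / .98 |
| 0.03 | .23 / .27 / .27 | .70 / .79 / .79 | | |

In the first four rows the continuum formula misses by up to 0.30, and formula (20) by at most 0.05.

The last row is where clustering was reported. By part (b) of the theorem, batch learning from a smooth ordered map leaves no positive fraction of the neurons clustered as $N\to\infty$. This holds for every fixed $N\sigma$, however large, and even without tension. The theorem does not quantify $\varepsilon_N$, and it does not cover a constant learning rate. Some condition on the initial state is necessary, since for $\kappa=0$ coinciding inner weights never separate. Whether all ordered stationary states obey (4) when $\gamma>0$ is left open.
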